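# Paraconvex sets, sublevel sets and smooth renormings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<2$. We prove that a Banach space has an equivalent norm with modulus of smoothness of power type $p$ if and only if each of its closed intrinsically $p$-paraconvex subsets is locally a sublevel set of a continuous $p$-paraconvex function. The same spaces are characterized by the property that every Lipschitzian $p$-paraconvex function is locally a supremum of functions with equi-Hölderian derivatives of order $p-1$. For $p=2$ the characterization by sets is false. In that case the representation by sublevel sets holds if the space has an equivalent norm which is either smooth or convex of power type 2. It forces the space to be superreflexive and to have either every type below 2 or every cotype above 2.

2020 *Mathematics Subject Classification*: 49J52, 46B03, 46B09, 46T20.

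*Key words and phrases*: paraconvex function, paraconvex set, marginal function, martingale type, renorming, sublevel set.

**1. Introduction.** Every closed convex set is a sublevel set of a continuous convex function, and every continuous convex function is a supremum of continuous affine functions. One would like to keep these two facts when convexity is relaxed. In finite dimensions this can be done. Sets of positive reach are regular sublevel sets of semiconvex functions [2], and semiconvex functions are locally suprema of smooth functions [21]; see [8] for Hölderian moduli and [7], [20] for related results in Hilbert spaces.

A framework which makes sense in every Banach space was developed by Ngai and Penot [16]. To the $p$-paraconvex functions of Rolewicz [22] they associated the intrinsically $p$-paraconvex sets, a class which is invariant under renorming. They proved that regular sublevel sets of continuous $p$-paraconvex functions on Asplund spaces belong to this class [16, Prop. 29]. They also proved that marginal functions of suitable families with $(p-1)$-Hölderian derivatives are $p$-paraconvex [16, Thm. 11]. We ask whether these constructions give all such sets and functions. The distance function does not answer the first question: it may fail to be $p$-paraconvex even in the Euclidean plane [16, Section 8].

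For $1<p<2$ we settle both questions. Each has a positive answer exactly when the space has an equivalent norm with modulus of smoothness of power type $p$ (Theorem 5). In every other space there is a closed intrinsically $p$-paraconvex set which, near one of its points, is not a sublevel set of any continuous $p$-paraconvex function (Section 5). For $p=2$ the answer for sets is different, since uniform convexity of power type 2 is also sufficient (Section 7).

The closest earlier results known to us assume a geometric condition on the space. Duda and Zajíček [10] represent semiconvex functions on superreflexive spaces as suprema of smooth functions. Weakly convex sets are compared with proximally smooth sets in [1], [3], [11], under assumptions on the moduli of convexity and smoothness. Our sufficiency proofs follow these lines, and the main contribution is necessity. Smoothness of power type has other characterizations, by bump functions [9] and, for $p=2$, by proximal subgradients of concave functions [24]. They do not apply directly here, because in a nonsmooth space the usual test objects, such as $-\|\cdot\|^p$ or the complement of a ball, are not paraconvex. We construct substitutes on simplices indexed by trees.

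Throughout, $X$ is a real Banach space, $p\in\,]1,2]$, and $d_E$ is the distance function of $E\subset X$.

DEFINITION 1. A real function $f$ is *$(p,c)$-paraconvex* on a convex set $C$ if for all $x,y\in C$ and $t\in[0,1]$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+ct(1-t)\|x-y\|^p. \tag{1}$$
It is *$p$-paraconvex around* $\bar x$ if this holds for some $c$ on some ball centered at $\bar x$.

DEFINITION 2 ([16]). A set $E$ is *intrinsically $p$-paraconvex around* $\bar x\in E$ if there are $c,\delta>0$ such that for all $x,y\in E\cap B(\bar x,\delta)$ and $t\in[0,1]$,
$$d_E(tx+(1-t)y)\le ct(1-t)\|x-y\|^p. \tag{2}$$

We consider only power moduli. For $p=2$ a gap remains between our necessary and our sufficient conditions for sets, and we do not treat the converse for marginal functions.

**2. Preliminaries.** We write $B(x,r)$ for open balls, $B_X$ for the closed unit ball, and $\partial$ for the Clarke subdifferential. A continuous function which is $p$-paraconvex around a point is Lipschitzian near that point [15].

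Let $\Omega_n=\{-1,1\}^n$ carry the uniform probability. By a *martingale* we mean a map $\xi:\Omega_n\to X$ with mean zero. It has a unique expansion
$$\xi(\omega)=\sum_{k=1}^n\omega_kh_k(\omega_1,\dots,\omega_{k-1}).$$
The terms are its *steps*. The partial sums lie in the convex hull of its range. Its *cost* is
$$V(\xi):=\sum_k\mathbb E\|h_k\|^p.$$
Stopping a martingale does not increase its cost. If $f$ is $(p,c)$-paraconvex on a convex set containing the range of $x+\xi$, then (1) with $t=1/2$, applied at each step, gives
$$f(x)\le \mathbb Ef(x+\xi)+cV(\xi). \tag{3}$$

We call $X$ *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. Let $p_X$ be the supremum of the Rademacher types of $X$ and $q_X$ the infimum of its cotypes. These numbers, $p$-smoothability and superreflexivity are the same for $X$ and for its closed subspaces of finite codimension.

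If a space is finitely representable in $X$, each of its finite-dimensional subspaces has a *copy* in $X$. By this we mean its image under a linear map $U$ with $\|x\|/2\le\|Ux\|\le\|x\|$.

We use the following classical results.

(F1) (Pisier [18], [19]) $X$ is $p$-smoothable if and only if there is $C$ such that $\mathbb E\|\xi\|^p\le CV(\xi)$ for all martingales. In that case, for some equivalent norm, $\|\cdot\|^p$ has a $(p-1)$-Hölderian derivative [9].

(F2) (Dvoretzky; Maurey–Pisier [14]) If $\dim X=\infty$, then $\ell_s$ is finitely representable in $X$ for $s\in[p_X,2]$ and for $s=q_X$. If $p_X>1$, then $q_X<\infty$ and $X$ does not contain $\ell_1$.

(F3) (James [12]) If $X$ is not reflexive, there are sequences $(x_i)$ in $B_X$ and $(x_j^*)$ in $B_{X^*}$ such that $\langle x_j^*,x_i\rangle$ equals $1/2$ for $i\ge j$ and $0$ for $i<j$. If $X$ is not superreflexive, there are finite such sequences of every length.

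(F4) (Mazur) For every finite-dimensional $F\subset X$ there is a closed subspace $Y$ of finite codimension such that $\|x\|\le2\|x+y\|$, and hence $\|y\|\le3\|x+y\|$, for $x\in F$ and $y\in Y$.

(F5) (Brunel–Sucheston [5], [6]) If $X$ is not superreflexive, there is a norm on the finitely supported sequences, finitely representable in $X$, with two properties. It is invariant under increasing changes of the indices. It does not increase when two consecutive coefficients are replaced by their sum.

The next lemma is a standard consequence of (F1), obtained by Burkholder's good-$\lambda$ method.

LEMMA 3. *If $X$ is not $p$-smoothable, then for every $\varepsilon>0$ there is a martingale $\xi$ in $B_X$ with $\mathbb E\|\xi\|\ge1/8$ and $V(\xi)\le\varepsilon$.*

*Proof.* Let $\xi^*$ be the maximum of the norms of the partial sums. Suppose that, for some $\theta\in\,]0,1]$, the inequality $V(\xi)\le\theta^p$ implies $\mathbb P(\xi^*>1)\le1/2$.

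Given any martingale $\xi$ and $r>0$, let $\tilde\xi$ keep the $k$th step only if $\sum_{i\le k}\|h_i\|^p\le(\theta r)^p$. Its steps have norm at most $r$. Conditioning at the first passage above $u\ge0$ gives
$$\mathbb P(\tilde\xi^*>u+2r)\le\tfrac12\mathbb P(\tilde\xi^*>u).$$
Consequently,
$$\mathbb P(\xi^*>21r)\le2^{-10}\,\mathbb P(\xi^*>r)+\mathbb P\Big(\sum_k\|h_k\|^p>(\theta r)^p\Big).$$
Integration against $pr^{p-1}dr$ yields $(21^{-p}-2^{-10})\mathbb E(\xi^*)^p\le\theta^{-p}V(\xi)$. This contradicts (F1).

Thus, for $\varepsilon\le1/4$, some martingale has cost at most $\varepsilon$ and $\mathbb P(\xi^*>1)>1/2$. Stop it when its norm first exceeds 1, or just before a step of norm greater than 1. The latter event has probability at most $\varepsilon$. Dividing the stopped martingale by 2 proves the lemma. ∎

We also need a classical martingale associated with the summing basis. Let $(e_i)_{i\ge0}$ be the unit sequences. Put $u(I)=e_b-e_a$ for an integer interval $I=\,]a,b]$. Starting from $I_\emptyset=\,]0,2^n]$, split each interval $I_\omega$ into halves $I_{\omega,1}$ and $I_{\omega,-1}$. For $\omega\in\Omega_n$ write $I_\omega=\{j(\omega)\}$ and $\omega_{<k}=(\omega_1,\dots,\omega_{k-1})$, and set
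$$\Theta_n(\omega):=\frac1n\sum_{k=1}^n\omega_k\big(u(I_{\omega_{<k},1})-u(I_{\omega_{<k},-1})\big).$$
Let $s_j$ denote the sum of the coordinates of index at least $j$. Since $s_j(u(I))=\mathbf 1_{j\in I}$, we have
$$s_{j(\omega)}(\Theta_n(\omega'))=\frac1n\sum_{k=1}^n\omega_k\omega_k'\,\mathbf 1_{\omega'_{<k}=\omega_{<k}}. \tag{4}$$
This number lies in $[-1,1]$ and equals 1 for $\omega'=\omega$.

**3. Representations of paraconvex sets and functions.** We begin with a dual description of intrinsic paraconvexity. For Asplund spaces it is part of [16, Cor. 21], and it is asked there whether that assumption can be removed. A short application of Ekeland's principle shows that it can. Related equivalences for approximately convex sets are discussed in [17].

PROPOSITION 4. *For a closed subset $E$ of a Banach space and $\bar x\in E$, the following are equivalent:*

(i) *$E$ is intrinsically $p$-paraconvex around $\bar x$;*

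(ii) *there are $c,\delta>0$ such that for $w\in B(\bar x,\delta)$, $w^*\in\partial d_E(w)$ and $x\in E\cap B(\bar x,\delta)$,*
$$d_E(w)+\langle w^*,x-w\rangle\le c\|x-w\|^p;$$

(iii) *assertion* (ii) *holds with $w$ restricted to $E$.*

*Proof.* (i)⇒(ii). Let $c,\delta$ be as in (2), and let $u,x\in B(\bar x,\delta/3)$ with $x\in E$. For small $\varepsilon$, take $e\in E$ with $\|u-e\|\le d_E(u)+\varepsilon$. Then $e\in B(\bar x,\delta)$ and $\|x-e\|\le2\|x-u\|+\varepsilon$. Comparing $u+t(x-u)$ with $e+t(x-e)$ and letting $\varepsilon\to0$, we get
$$d_E(u+t(x-u))\le(1-t)d_E(u)+4ct\|x-u\|^p.$$
Letting $u\to w$ and $t\to0_+$, we see that the Clarke derivative of $d_E$ at $w$ in the direction $x-w$ is at most $-d_E(w)+4c\|x-w\|^p$.

(ii)⇒(iii) is obvious.

(iii)⇒(i). Let $x,y\in E\cap B(\bar x,\delta/3)$ and $u=tx+(1-t)y$. For small $\varepsilon$, Ekeland's principle gives $e\in E\cap B(\bar x,\delta)$ such that $\|u-e\|\le d_E(u)+\varepsilon$ and
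$$\|u-e\|\le\|u-e'\|+\varepsilon\|e-e'\|\qquad(e'\in E).$$
By (iii), the Clarke derivative of $d_E$ at $e$ in the direction $u-e$ is at most
$$R:=ct\|x-e\|^p+c(1-t)\|y-e\|^p.$$
Hence, for small $r>0$, some $e'\in E$ lies within $r(R+\varepsilon)$ of $e+r(u-e)$. This choice of $e'$ gives $(1-\varepsilon)\|u-e\|\le(1+\varepsilon)(R+\varepsilon)$. Also $\|x-e\|\le2\|x-u\|+\varepsilon$, and likewise for $y$. Letting $\varepsilon\to0$, we obtain $d_E(u)\le8ct(1-t)\|x-y\|^p$. ∎

Our main result is the following.

THEOREM 5. *Let $X$ be a Banach space and let $1<p<2$. The following assertions are equivalent:*

(a) *$X$ is $p$-smoothable;*

(b) *if a closed set $E\subset X$ is intrinsically $p$-paraconvex around $\bar x$, then on some ball centered at $\bar x$ there is a Lipschitzian $p$-paraconvex function $f$ with $d_E\le f\le\ell d_E$ for some constant $\ell$;*

(c) *if a closed set $E\subset X$ is intrinsically $p$-paraconvex around $\bar x$, then on some ball $B$ centered at $\bar x$ there is a continuous $p$-paraconvex function $f$ with $E\cap B=\{x\in B:f(x)\le0\}$;*

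(d) *every function which is Lipschitzian and $p$-paraconvex around a point of $X$ is, on some ball centered at that point, the supremum of a family of differentiable functions whose derivatives are $(p-1)$-Hölderian with a common constant.*

*The implications* (a)⇒(b)⇒(c) *and* (a)⇒(d) *also hold for $p=2$.*

*Proof.* (a)⇒(b). All the assertions are invariant under renorming, so we use the norm given by (F1). Take $c,\delta$ from Proposition 4(ii), put $B=B(\bar x,\delta)$, and set
$$f(x):=\sup\{d_E(w)+\langle w^*,x-w\rangle-c\|x-w\|^p:\ w\in B,\ w^*\in\partial d_E(w)\}.$$
On $B$, the functions under the supremum are Lipschitzian with a common constant $\ell$ and $p$-paraconvex with a common constant. They are nonpositive on $E\cap B$. Hence $f$ is finite and has these three properties. In particular $f\le\ell d_E$ on $B(\bar x,\delta/2)$. Taking $w=x$ gives $f\ge d_E$.

(b)⇒(c) is obvious.

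(a)⇒(d). This is known; see [10]. By [16, Thm. 8], near the given point $f$ is the supremum of the functions $f(w)+\langle w^*,\cdot-w\rangle-c\|\cdot-w\|^p$, with $w$ near that point and $w^*\in\partial f(w)$.

The implications (c)⇒(a) and (d)⇒(a) are proved in Sections 5 and 6. ∎

REMARK. By [16, Thm. 8], the subgradients of the function in (b) have norm at least $1/2$ at points outside $E$ close to $\bar x$. Thus (b) is a converse of [16, Prop. 29].

**4. Martingales on trees.** We shall construct a martingale of small cost with the following property: an average of its terminal values approximately determines how the averaging measure is distributed along the branches of a tree. We first randomize Lemma 3.

LEMMA 6. *Suppose that $p_X>1$ and $X$ is not $p$-smoothable. For every $\eta>0$ there are $n$ and a random martingale $\Xi$ on $\Omega_n$, with finitely many realizations and the same law as $-\Xi$, such that:*

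(i) *every realization $\xi$ takes values in $B_X$ and satisfies $\mathbb E\|\xi\|\ge1/8$ and $V(\xi)\le\eta$;*

(ii) *$\mathbb E\max_\omega|\langle x^*,\Xi(\omega)\rangle|\le\eta$ for every $x^*\in B_{X^*}$.*

*Proof.* We first find martingales $\xi_j$ in $B_X$ with $\mathbb E\|\xi_j\|\ge1/8$ and $V(\xi_j)\to0$, such that
$$\varphi_j(x^*):=\max_\omega|\langle x^*,\xi_j(\omega)\rangle|\to0\qquad(x^*\in X^*).$$

Suppose $X$ is reflexive. By (F1), it has a closed separable subspace $Y$ which is not $p$-smoothable. Take a dense sequence $(y_i^*)$ in $Y^*$ and apply Lemma 3 in $\bigcap_{i\le j}\ker y_i^*$, with $\varepsilon=1/j$.

Suppose $X$ is not reflexive. By (F2) and Rosenthal's theorem [23], the sequence $(x_i)$ in (F3) can be taken weakly Cauchy. Let $\xi_j$ be the image of $\Theta_j/4$ under $e_i\mapsto x_{j+i}$. It has $j$ steps of norm at most $1/j$, and $\|\xi_j\|\ge1/8$ by (4). Moreover,
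$$\varphi_j(x^*)\le\sup_{a,b\ge j}|\langle x^*,x_a-x_b\rangle|\to0.$$

In both cases the functions $\varphi_j$ are uniformly bounded and weak\* continuous on the compact set $B_{X^*}$. They therefore tend weakly to zero in $C(B_{X^*})$. By Mazur's theorem, some convex combination $\sum t_j\varphi_j$, involving only indices with $V(\xi_j)\le\eta$, is uniformly at most $\eta$. Add zero steps so that these martingales have the same length. Let $\Xi$ take each of the values $\pm\xi_j$ with probability $t_j/2$. ∎

A *tree* of height $L$ consists of the levels $T_0=\{\emptyset\}$ and $T_l=\Omega_{n_1}\times\dots\times\Omega_{n_l}$ for $1\le l\le L$. We identify its set of leaves $T_L$ with $\Omega_{n_1+\dots+n_L}$. For a leaf $\lambda$, write $\lambda|l=(\lambda_1,\dots,\lambda_l)$.

For $\nu:T_L\to\mathbb R$ and a node $v$, let $\nu(v)$ be the sum of $\nu$ over the leaves extending $v$. For $G\subset T_L$, let $\Delta(G)$ be the set of nonnegative functions supported by $G$ with sum at most 1. *Weights* are numbers $w_1,\dots,w_L\ge0$ with sum 1. We put $w_v=w_l$ for $v\in T_l$, $l\geq1$.

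PROPOSITION 7. *Let $1<p<2$ and $K_0=512/(2-p)$. Suppose $X$ is not $p$-smoothable. For every $\tau\in\,]0,1[$ there are a tree, weights, a martingale $\zeta:T_L\to B_X$ with $V(\zeta)\le\tau$, and a set $G\subset T_L$ with $\mathbb P(G)\ge1-\tau$, such that*
$$\sum_{l=1}^Lw_l\,\nu(\lambda|l)^2\le K_0\Big\|\sum_\mu\nu(\mu)\zeta(\mu)\Big\|^p+\tau \tag{5}$$
*for all $\lambda\in G$ and $\nu\in\Delta(G)-\Delta(G)$.*

*Proof.* Choose an integer $k\ge32/\tau$. Then choose $\sigma\in\,]1,p[$ close to $p$ and $\theta\in\,]0,1[$ small, so that $3\cdot2^k\theta\le\tau/2$ and
$$\frac{8(4r+6\theta)^\sigma}{2-p}+\frac{16}k\le\frac{K_0}4r^p+\tau\qquad(0\le r\le2). \tag{6}$$
Put $\gamma=\theta^3$.

It suffices to prove (5) with $K_0/4$ when $X$ has some type $s>\sigma$. Indeed, otherwise (F2) shows that $\ell_s$ is finitely representable in $X$ for $\sigma<s<p$. This space has type $s$ and is not $p$-smoothable. We can make the construction there and take a copy in $X$. So assume that $X$ has type $s>\sigma$, and hence some finite cotype $q$.

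*Step 1: a random tree.* Let $L\geq 2/\tau$ be large and put $\eta=2^{-L}L^{-3}$. For $l=1,\dots,L$ in turn, apply Lemma 6 with parameter $\eta/|T_{l-1}|$. This gives $n_l$ and $\Xi_l$, and so defines $T_l$.

To each $v\in T_{l-1}$ attach a random martingale $\xi_v$ with the law of $\Xi_l$. Choose these independently, and let $\lambda$ be an independent uniform leaf. The vectors
$$Z_l:=\xi_{\lambda|l-1}(\lambda_l)$$
are independent and symmetric, with $\|Z_l\|\le1$ and $\mathbb E\|Z_l\|\ge1/8$.

*Step 2: the weights.* The norm $N(\alpha)=\mathbb E\|\sum\alpha_lZ_l\|$ on $\mathbb R^L$ is 1-unconditional. Type and cotype give constants $c_1,c_2>0$, independent of $L$, such that
$$c_1|S|^{1/q}\le N(\mathbf 1_S)\le c_2|S|^{1/s}\qquad(S\subset[L]:=\{1,\dots,L\}).$$
Let $\alpha\ge0$ maximize $\sum|\alpha_l|^\sigma$ on $\{N\le1\}$, and let $m$ be the maximum. Then $m\ge c_2^{-\sigma}L^{1-\sigma/s}$, which tends to infinity with $L$. Each $\alpha_l$ is at most 8, and at most $(c_1\gamma)^{-q}$ of them exceed $\gamma$.

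Put $a_l=\alpha_l$ if $\alpha_l\le\gamma$, and $a_l=0$ otherwise. For $L$ large enough,
$$\sum_la_l^\sigma\ge m/2,\qquad w_l:=\frac{a_l^\sigma}{\sum_ia_i^\sigma}\le\frac1k.$$
Write $Z_S=\sum_{l\in S}a_lZ_l$ and $w(S)=\sum_{l\in S}w_l$. The definition of $m$ gives
$$w(S)\le2(\mathbb E\|Z_S\|)^\sigma,\qquad \mathbb E\|Z_S\|\le1. \tag{7}$$
Partition $[L]$ into at most $k$ consecutive intervals $I_j$, each of weight at most $2/k$.

*Step 3: good leaves.* Let $x_S^*\in B_{X^*}$ be a norming functional of $Z_S$, chosen as a function of $Z_S$. Given $\lambda$, it is independent of every $\xi_v$ with $v\notin\{\lambda|l-1:l\in S\}$. By Lemma 6(ii) and Markov's inequality, outside an event of probability at most $2^LL^2\eta=1/L$ we have
$$\max_\omega|\langle x_S^*,\xi_v(\omega)\rangle|\le\frac1L\quad\text{for all }S\subset[L]\text{ and }v\notin\{\lambda|l-1:l\in S\}. \tag{8}$$

For $l\in S$, put $D_l=\|Z_S\|-\|Z_{S\setminus\{l\}}\|$. Then $|D_l|\le\gamma$ and
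$$a_l\langle x^*_{S\setminus\{l\}},Z_l\rangle\le D_l\le a_l\langle x_S^*,Z_l\rangle. \tag{9}$$
The second inequality gives $\sum_{l\in S}D_l\le\|Z_S\|$. The first, with independence and Lemma 6(ii), gives $\mathbb E(D_l)_-\le\eta$. The Efron–Stein inequality, used as for self-bounding functions [4, Ch. 3], now yields
$$\operatorname{Var}\|Z_S\|\le\sum_{l\in S}\mathbb ED_l^2\le\gamma\sum_{l\in S}\mathbb E|D_l|\le\gamma(1+2L\eta)\le3\theta^3.$$
Thus, outside an event of probability at most $3\cdot2^k\theta$,
$$\big|\,\|Z_S\|-\mathbb E\|Z_S\|\,\big|\le\theta\quad\text{for every union }S\text{ of intervals }I_j. \tag{10}$$

By Fubini's theorem we can fix the martingales $\xi_v$ so that the set $G$ of leaves satisfying (8) and (10) has probability at least $1-\tau$. Below, $\mathbb E\|Z_S\|$ still denotes the number in (7).

On $G$ we have $\|Z_{[L]}\|\le2$. Hence (8) gives $\|Z_S\|\le\langle x_S^*,Z_{[L]}\rangle+1\le3$ for every $S$. Stop the martingale $\lambda\mapsto\sum_la_lZ_l$ after the first level at which its norm exceeds 3, and divide it by 4. The resulting martingale $\zeta$ takes values in $B_X$, has cost at most $L\eta\le\tau$, and equals $Z_{[L]}/4$ on $G$.

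*Step 4: the estimate.* Fix $\lambda\in G$ and $\nu=\pi-\pi'$ with $\pi,\pi'\in\Delta(G)$. Put $\rho=\pi+\pi'$, $b_l=\nu(\lambda|l)$ and $h=\sum_\mu\nu(\mu)\zeta(\mu)$. Then $\|h\|\le2$ and
$$4h=\sum_{l=1}^La_l\sum_{v\in T_{l-1}}\sum_{\omega\in\Omega_{n_l}}\nu(v,\omega)\,\xi_v(\omega).$$
Apply the functional $x_S^*$ associated with $\lambda$. The nodes covered by (8) contribute at most $2\gamma$ in absolute value. The terms with $l\in S$, $v=\lambda|l-1$ and $\omega\ne\lambda_l$ contribute at most
$$\gamma\sum_{l=1}^L\big(\rho(\lambda|l-1)-\rho(\lambda|l)\big)\le2\gamma.$$
Therefore
$$\sum_{l\in S}b_la_l\langle x_S^*,Z_l\rangle\le4\|h\|+4\gamma.$$
By (8) and (9), the numbers $a_l\langle x_S^*,Z_l\rangle$, $l\in S$, are at least $-\gamma/L$. Their sum is $\|Z_S\|$, and $b_l\le1$. So if $0<t\le1$ and $b_l\ge t$ on $S$, then
$$t\|Z_S\|\le4\|h\|+5\gamma.$$
If in addition $S$ is a union of intervals $I_j$, then (7) and (10) give
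$$w(S)\le2(u/t)^\sigma,\qquad u:=4\|h\|+6\theta.$$

Put $\beta_j=\min_{l\in I_j}(b_l)_+$, and apply this to the union of the $I_j$ with $\beta_j\ge t$. We get
$$\sum_jw(I_j)\beta_j^2\le\int_0^14t(u/t)^\sigma\,dt\le\frac{4u^\sigma}{2-p}.$$
The sequence $(b_l)$ is a difference of two nonincreasing sequences in $[0,1]$. Its oscillations on the $I_j$ thus have sum at most 2. Since $(b_l)_+^2\le\beta_j^2+2\operatorname{osc}_{I_j}b$ on $I_j$,
$$\sum_lw_l(b_l)_+^2\le\frac{4u^\sigma}{2-p}+\frac8k.$$
Add the same inequality for $-\nu$ and use (6). ∎

**5. A counter-example in every nonsmoothable space.** We isolate the finite configuration from which the counter-examples are built.

DEFINITION 8. Let $A\subset B_X$ be finite and nonempty, let $g$ be a real function on $C=\operatorname{co}(A\cup\{0\})$, and let $\xi$ be a martingale in $B_X$. The triple $(A,g,\xi)$ is a *$(K,\varepsilon)$-obstacle* if:

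(O1) $g=1$ on $A$, and $g(\theta x)=\theta^4g(x)$ for $x\in C$ and $\theta\in[0,1]$;

(O2) $-g$ is $(p,K)$-paraconvex on $C$;

(O3) $V(\xi)+\mathbb E\,d_A(\xi)\le\varepsilon$.

There is no conflict with (3), since $\xi$ need not take its values in $C$. Applying (O2) to $x$ and $0$ gives $(t-t^4)g(x)\le Kt(1-t)\|x\|^p$. Dividing by $t$ and letting $t\to0_+$, we obtain
$$g(x)\le K\|x\|^p. \tag{11}$$

To remove the additive error in (5), we add a small Euclidean component. The device of adjoining a Euclidean component by Dvoretzky's theorem goes back to [13].

PROPOSITION 9. *Let $1<p<2$. There is $K$, depending only on $p$, such that every space which is not $p$-smoothable contains a $(K,\varepsilon)$-obstacle for every $\varepsilon>0$. Moreover, $g$ can be taken to be the restriction of a continuous nonnegative convex polynomial on the space.*

*Proof.* Let $\delta=\min(1,\varepsilon/2)$. Apply Proposition 7 with $\tau\le\varepsilon/6$ so small that $\tau^{(2-p)/p}\le\delta^2/144$.

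Let $Y$ be given by (F4) for the span of the range of $\zeta$. In $Y$, take a copy $(e_v)$ of an orthonormal system indexed by the nodes of positive level. Set
$$z_\lambda:=\frac12\Big(\zeta(\lambda)+\delta\sum_{l=1}^L\sqrt{w_l}\,e_{\lambda|l}\Big),\qquad A:=\{z_\lambda:\lambda\in G\},\qquad\xi:=\zeta/2.$$
Then $A\subset B_X$ and $V(\xi)+\mathbb Ed_A(\xi)\le3\tau+\delta\le\varepsilon$.

For $\nu$ supported by $G$ and $x=\sum\nu(\mu)z_\mu$, (F4) gives
$$\Big\|\sum_\mu\nu(\mu)\zeta(\mu)\Big\|\le4\|x\|,\qquad\sum_vw_v\nu(v)^2\le\frac{144}{\delta^2}\|x\|^2. \tag{12}$$
It follows that, for $\nu\in\Delta(G)-\Delta(G)$ and $\lambda\in G$,
$$\sum_lw_l\nu(\lambda|l)^2\le(16K_0+1)\|x\|^p. \tag{13}$$
Indeed, if $\|x\|^p\ge\tau$, use (5) and the first inequality in (12). If $\|x\|^p<\tau$, use the second inequality and the choice of $\tau$. This last step relies on $p<2$.

Define
$$g\Big(\sum_\lambda\pi(\lambda)z_\lambda\Big):=\sum_vw_v\,\pi(v)^4\qquad(\pi\in\Delta(G)).$$
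When $w_v>0$, (12) shows that $\pi(v)$ is a well-defined linear function of the argument of $g$. Extending these functionals by the Hahn–Banach theorem gives the required polynomial. Condition (O1) is clear.

Let $\pi,\pi'\in\Delta(G)$, $\nu=\pi-\pi'$ and $x=\sum\nu(\mu)z_\mu$. At a point $\tilde\pi$ of the segment $[\pi,\pi']$, the second derivative of $g$ in the direction $\nu$ is
$$12\sum_vw_v\tilde\pi(v)^2\nu(v)^2\le12\sum_\lambda\tilde\pi(\lambda)\sum_lw_l\nu(\lambda|l)^2\le12(16K_0+1)\|x\|^p.$$
Here we used $\tilde\pi(v)\le1$ and (13). Thus (O2) holds with $K=6(16K_0+1)$. ∎

We now assemble obstacles into one set. The next statement includes $p=2$.

THEOREM 10. *Let $1<p\le2$. Suppose there is $K$ such that every closed subspace of finite codimension in $X$ contains $(K,\varepsilon)$-obstacles for all $\varepsilon>0$. Then there are a closed set $E\ni0$ and a unit vector $e$ such that:*

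(i) *for some $c$, inequality* (2) *holds for all $x,y\in E$;*

(ii) *$-re\notin E$ for every $r>0$;*

(iii) *if $f$ is continuous and $p$-paraconvex around $0$, and $f\le0$ on $E$ near $0$, then $f(-re)\le0$ for all small $r>0$.*

*Proof.* Fix a unit vector $e$. Choose inductively decreasing closed subspaces $Y_j$ of finite codimension and $(K,1/j)$-obstacles $(A_j,g_j,\xi_j)$ in $Y_j$. We require $Y_j$ to satisfy (F4) for the span of $e,A_1,\dots,A_{j-1}$. For every finite sum $u=te+\sum x_j$ with $x_j\in\operatorname{span}A_j$, we then have
$$|t|\le2\|u\|,\qquad\|x_j\|\le4\|u\|,\qquad\Big\|\sum x_j\Big\|\le3\|u\|. \tag{14}$$

Let $C_j=\operatorname{co}(A_j\cup\{0\})$ and $C=\operatorname{co}\bigcup_jC_j$. Define $g$ on $C$ by $g(\sum x_j)=\sum g_j(x_j)$.

Given $x,y\in C$, there are $\theta_j\in[0,1]$ with $\sum\theta_j\le2$ and $x_j,y_j\in\theta_jC_j$. By homogeneity, $-g_j$ is $(p,K\theta_j^{4-p})$-paraconvex on $\theta_jC_j$. Since $\theta_j^{4-p}\le\theta_j$, (14) shows that $-g$ is $(p,32K)$-paraconvex on $C$. As in (11), $g(x)\le32K\|x\|^p$.

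Let $E$ be the closure of
$$E_0:=\{x+te:\ x\in C,\ t\ge-g(x)\}.$$

(i) If $u,u'\in E_0$ and $t\in[0,1]$, then by (1) and (14) the point
$$tu+(1-t)u'+288Kt(1-t)\|u-u'\|^pe$$
belongs to $E_0$. This gives (2) on $E_0$, and by continuity on $E$.

(ii) Suppose $x+te\in E_0$ is at distance $d$ from $-re$. Then $|t+r|\le2d$ and $\|x\|\le3d$, so $r\le2d+32K(3d)^p$. Hence $d$ is bounded away from zero.

(iii) Take a ball centered at $0$ on which $f$ is $\ell$-Lipschitzian, $(p,c)$-paraconvex, and nonpositive at the points of $E$. Let $\rho\in\,]0,1[$ be so small that this ball contains $2\rho B_X$. By (O1), $\rho z-\rho^4e\in E$ for every $z\in A_j$. Hence (3) gives
$$f(-\rho^4e)\le\mathbb Ef(\rho\xi_j-\rho^4e)+cV(\xi_j)\le\ell\,\mathbb Ed_{A_j}(\xi_j)+cV(\xi_j)\le\frac{\ell+c}j.$$
Let $j\to\infty$. ∎

Proposition 9 and Theorem 10 prove (c)⇒(a) in Theorem 5. Since distance functions are continuous, they also give the following.

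COROLLARY 11. *If $1<p<2$ and $X$ is not $p$-smoothable, there is a closed set $E\ni0$, intrinsically $p$-paraconvex around each of its points, whose distance function is not $p$-paraconvex around $0$ for any equivalent norm.*

**6. Paraconvex functions which are not marginal functions.** In this section $1<p<2$. We first extend the functions of Proposition 9. The paraconvexity constant is controlled, but the Lipschitz constant is not.

LEMMA 12. *For an obstacle given by Proposition 9, the function $-g$ has a Lipschitzian $(p,4K+1)$-paraconvex extension to $X$.*

*Proof.* Let $P$ be the polynomial extending $g$. For $0<t<1$, put
$$R_t(x,y):=\frac{tP(x)+(1-t)P(y)-P(tx+(1-t)y)}{t(1-t)}.$$
This is an average of $\frac12P''(\cdot)(x-y,x-y)$ over $[x,y]$, with a law depending only on $t$. So there is $\Lambda$, independent of $t$, such that on $2B_X$ the function $R_t$ is $\Lambda$-Lipschitzian in each variable and $R_t(x,y)\le\Lambda\|x-y\|^2$.

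Choose $r>0$ with $\Lambda r^{2-p}\le1$. Choose $\eta\in\,]0,1]$ with $2\eta\le r$ and $2\Lambda\eta\le r^p$. Let $x,y\in U:=\{d_C\le\eta\}$. If $\|x-y\|\le r$, then $R_t(x,y)\le\|x-y\|^p$. Otherwise, comparison with nearest points of $C$ gives
$$R_t(x,y)\le K(\|x-y\|+2\eta)^p+2\Lambda\eta\le(4K+1)\|x-y\|^p.$$
Thus $-P$ is $(p,4K+1)$-paraconvex on $U$.

The convex function $\psi=d_C/\eta-1$ satisfies $\psi=-1\le-P$ on $C$, and $\psi=0\ge-P$ on the boundary of $U$. Define $f=\max(-P,\psi)$ on $U$ and $f=\psi$ elsewhere. Then $f$ is Lipschitzian, extends $-g$, majorizes $\psi$, and is $(p,4K+1)$-paraconvex on $U$.

To check (1) on $X$, let $z\in\,]x,y[$, and let $\varphi$ be the affine function on $[x,y]$ which agrees with $f$ at the endpoints. We have $\psi\le\varphi$, so only the case $f(z)>\psi(z)$ needs attention. In that case $z$ is interior to $U$.

Write $[x,y]\cap U=[x',y']$. Each of $x',y'$ is an endpoint of $[x,y]$ or a point where $f=\psi$. Hence $f\le\varphi$ at both. Therefore
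$$f(z)\le\varphi(z)+(4K+1)\,ab(a+b)^{p-2},\qquad a=\|z-x'\|,\quad b=\|z-y'\|.$$
The expression $ab(a+b)^{p-2}$ increases in each variable, so (1) follows. ∎

*Proof of* (d)⇒(a) *in Theorem 5.* Suppose $X$ is not $p$-smoothable. Take $(K,1/j)$-obstacles $(A_j,g_j,\xi_j)$ from Proposition 9, and extensions $f_j$ of $-g_j$ from Lemma 12. Fix unit vectors $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$.

Put $t_j=2^{-j}$. Choose $0<\rho_j<t_j^2/64$ with $\rho_j^{p-1}\operatorname{Lip}(f_j)\le t_j/4$, and set
$$u_j(x):=2t_j\langle e^*,x\rangle-t_j^2+\rho_j^pf_j\Big(\frac{x-t_je}{\rho_j}\Big),\qquad f:=\sup_ju_j.$$
Each $u_j$ is 2-Lipschitzian and $(p,4K+1)$-paraconvex, and $u_j(t_je)=t_j^2$. So $f$ is finite, 2-Lipschitzian and $(p,4K+1)$-paraconvex on $X$.

For $i\ne j$ we have $|t_i-t_j|\ge\max(t_i,t_j)/2$. Hence
$$u_i(t_je)\le t_j^2-(t_i-t_j)^2+\tfrac14t_i|t_i-t_j|\le t_j^2-t_j^2/8.$$
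It follows that $f=u_j$ on $B(t_je,2\rho_j)$.

Suppose $f$ has the representation in (d) around $0$, with Hölder constant $c$. Subtract the affine part of $u_j$ and rescale. For large $j$, this shows that $f_j$ is the supremum on $B(0,2)$ of functions $h$ whose derivatives are $(p-1)$-Hölderian with the same constant $c$.

Let $z(\omega)$ be a nearest point to $\xi_j(\omega)$ in $A_j$, and put $\bar z=\mathbb Ez$. Then $\bar z\in\operatorname{co}A_j$ and $\|\bar z\|\le1/j$.

For $h$ as above, let $\tilde h=h-h(0)-h'(0)$. This function is $c$-Lipschitzian on $B_X$. Taylor's formula at each step of $\xi_j$ gives $\mathbb E\tilde h(\xi_j)\ge-cV(\xi_j)$. Hence $\mathbb E\tilde h(z)\ge-c/j$, while $\tilde h(\bar z)\le c/j$. Since $h\le f_j=-1$ on $A_j$, we obtain
$$h(\bar z)\le\mathbb Eh(z)+2c/j\le-1+2c/j.$$
Taking the supremum over $h$ and using (11) gives
$$-K/j\le f_j(\bar z)\le-1+2c/j,$$
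which is impossible for large $j$. This completes the proof of Theorem 5. ∎

**7. The case $p=2$.** For $p=2$, uniform convexity can compensate for the lack of smoothness.

THEOREM 13. *Let $p=2$.*

(i) *If $X$ has an equivalent norm whose modulus of smoothness or modulus of convexity is of power type 2, then assertions* (b) *and* (c) *of Theorem 5 hold.*

(ii) *If assertion* (c) *holds, then $X$ is superreflexive, and $p_X=2$ or $q_X=2$.*

The convex case of (i) rests on comparing the nonconvexity of the set with the convexity of the norm, as in [1], [11].

*Proof of* (i). The smooth case is contained in Theorem 5. In the convex case, [25] gives $\kappa>0$ such that
$$\|(1-t)u_0+tu_1\|^2\le(1-t)\|u_0\|^2+t\|u_1\|^2-\kappa t(1-t)\|u_0-u_1\|^2.$$
With $c$ as in (2), put $\varphi(r)=r+4cr^2/\kappa$ and $f=\varphi\circ d_E$.

Take $x_0,x_1$ near $\bar x$ and almost nearest points $e_0,e_1\in E$. Set $u_i=x_i-e_i$, and denote convex combinations by the index $t$. Since $\varphi$ is increasing and 2-Lipschitzian near $0$,
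$$f(x_t)\le\varphi(\|u_t\|)+2d_E(e_t)\le\varphi(\|u_t\|)+4ct(1-t)\big(\|x_0-x_1\|^2+\|u_0-u_1\|^2\big).$$
By the choice of $\varphi$, the right side is at most
$$(1-t)\varphi(\|u_0\|)+t\varphi(\|u_1\|)+4ct(1-t)\|x_0-x_1\|^2.$$
Letting $\|u_i\|\to d_E(x_i)$ shows that $f$ is 2-paraconvex around $\bar x$. Near $\bar x$ it is Lipschitzian and satisfies $d_E\le f\le2d_E$. ∎

For (ii) we need another construction of obstacles. Let $v^-$ denote the parent of a node $v$. A *test family* on a tree consists of functions $y_v:T_L\to[-1,1]$, for $v\neq\emptyset$, such that $y_v=1$ on the leaves extending $v$ and $y_v=0$ on the leaves not extending $v^-$. We write $y_v(\nu)=\sum_\mu\nu(\mu)y_v(\mu)$.

LEMMA 14. *Let a tree, weights, a test family and points $z_\lambda\in B_X$ $(\lambda\in T_L)$ be given. Suppose that for every $\nu:T_L\to\mathbb R$, with $x=\sum\nu(\mu)z_\mu$,*
$$\max_\lambda\sum_lw_l\,y_{\lambda|l}(\nu)^2\le M\|x\|^2,\qquad\max_vw_v\nu(v)^2\le M\|x\|^2. \tag{15}$$
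*Then, for $A=\{z_\lambda\}$ and $p=2$, some function $g$ satisfies* (O1) *and* (O2), *with $K$ depending only on $M$.*

*Proof.* Fix a smooth function $\chi$ supported in $[1/2,3/2]$ and equal to 1 on $[3/4,5/4]$. Put $\Psi(r,y)=y^4\chi(y/r)$ for $r>0$, and $\Psi(r,y)=0$ otherwise. This function is of class $C^2$ and positively homogeneous of degree 4. For an absolute constant $C_0$ and $r\ge0$,
$$\big|\Psi''(r,y)\big((\alpha,\beta),(\alpha,\beta)\big)\big|\le C_0r^2\big(\beta^2+\alpha^2\mathbf 1_{|y-r|\ge r/4}\big).$$
Set
$$g\Big(\sum\pi(\lambda)z_\lambda\Big):=\sum_vw_v\Psi(\pi(v),y_v(\pi))\qquad(\pi\in\Delta(T_L)).$$
This is well defined by (15), and (O1) holds.

We have $|y_v(\pi)-\pi(v)|\le\pi(v^-)-\pi(v)$. So the indicator above vanishes unless $v$ belongs to $D=\{v:\pi(v)\le\frac45\pi(v^-)\}$. Masses decrease along each branch, and therefore
$$\sum_{v\in D}\pi(v)^2=\sum_\lambda\pi(\lambda)\sum_{l:\ \lambda|l\in D}\pi(\lambda|l)\le\sum_{i\ge1}(4/5)^i=4.$$
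Also,
$$\sum_vw_v\pi(v)^2y_v(\nu)^2\le\sum_\lambda\pi(\lambda)\sum_lw_ly_{\lambda|l}(\nu)^2\le M\|x\|^2.$$
Hence the second derivative of $g$ in the direction $\nu$ is at most $5C_0M\|x\|^2$. This proves (O2). ∎

*Proof of Theorem 13*(ii). Suppose that $X$ is not superreflexive, or that $p_X<2<q_X$. These assumptions pass to closed subspaces of finite codimension. By Theorem 10, it suffices to construct $(K,2\delta)$-obstacles for all $\delta\in\,]0,1[$, with an absolute constant $K$.

We shall choose a martingale $\zeta:T_L\to B_X$ with $V(\zeta)\le\delta$, and put
$$z_\lambda=\tfrac12(\zeta(\lambda)+\delta b_\lambda),\qquad\xi=\zeta/2.$$
Here $b_\lambda\in B_Y$, where $Y$ is given by (F4) for the span of the range of $\zeta$. Then (O3) holds with $\varepsilon=2\delta$, and it remains to verify (15) with $M=2^{11}$.

If $X$ is not superreflexive, take for $(b_\lambda)$, in lexicographic order, a finite sequence given by (F3) in $Y$. By (F4), every interval $I$ of leaves satisfies
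$$\Big|\sum_{\lambda\in I}\nu(\lambda)\Big|\le24\|x\|/\delta. \tag{16}$$
Otherwise let $q=q_X>2$. Take a copy $(e_v)$ in $Y$ of the unit vectors of $\ell_q$, and put $b_\lambda=L^{-1/q}\sum_le_{\lambda|l}$. Then
$$|\nu(v)|\le12L^{1/q}\|x\|/\delta. \tag{17}$$

We construct $\zeta$ in a space finitely representable in $X$, and then take a copy. Writing $|\cdot|$ for the norm of that space and $h=\sum\nu(\mu)\zeta(\mu)$, we shall have $|h|\le8\|x\|$.

*Case 1: $p_X<2$.* Let $w_l=1/L$. Choose $L$ so large that (16) or (17) gives the second inequality in (15). Choose $s\in[p_X,2[$ with $L^{1/s}\le2\sqrt L$, and let all $n_l$ equal $n$. Using distinct unit vectors $e_{v,i}$ of $\ell_s$, set
$$\zeta(\lambda)=\frac{n^{-1/s}}{2\sqrt L}\sum_{l=1}^L\sum_{i=1}^n\lambda_{l,i}\,e_{\lambda|l-1,\,i}.$$
Then $|\zeta|\le1$ and $V(\zeta)\le n^{1-2/s}$, which is at most $\delta$ for large $n$.

For $v\in T_{l-1}$, put $y_{(v,\omega)}(\lambda)=n^{-1}\sum_i\omega_i\lambda_{l,i}$ if $\lambda$ extends $v$, and $0$ otherwise. This is a test family. Let $h_v$ be the component of $h$ on the vectors $e_{v,i}$. Hölder's inequality gives $|y_{(v,\omega)}(\nu)|\le2\sqrt L\,|h_v|$. Since $s\le2$, the first sum in (15) is at most $4|h|^2\le256\|x\|^2$.

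*Case 2: $p_X=2$ and $X$ is not superreflexive.* Use the norm of (F5), scaled so that $|e_1-e_0|=1$, and put
$$N(a)=\Big|\sum_{l=1}^La_l(e_{2l}-e_{2l-1})\Big|.$$
By (F5), deleting coordinates does not increase $N$. Hence changing signs multiplies it by at most 2.

Choose $\sigma\in\,]1,2[$ with $(48/\delta)^{2-\sigma}\le2$. Let $a$ maximize $\sum|a_l|^\sigma$ on $\{N\le1\}$, let $m$ be the maximum, and put $w_l=|a_l|^\sigma/m\le1/m$. The space has a type greater than $\sigma$, so $m\to\infty$ as $L\to\infty$. For large $L$, (16) therefore gives the second inequality in (15).

Let all $n_l$ equal $n$. To each non-leaf node $v$ attach a shift $\Theta^v$ of $\Theta_n$. Place these shifts on disjoint intervals of indices, ordered by level. Set
$$\zeta(\lambda)=\frac14\sum_{l=1}^La_l\Theta^{\lambda|l-1}(\lambda_l).$$
Each value of $\Theta_n/2$ is a convex combination of vectors $\pm(e_j-e_i)$. Thus $|\zeta|\le1$. Moreover $V(\zeta)\le L/n\le\delta$ for large $n$.

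For $v\in T_{l-1}$, put $y_{(v,\omega)}(\lambda)=s_{j(\omega)}(\Theta_n(\lambda_l))$ if $\lambda$ extends $v$, and $0$ otherwise. By (4) this is a test family, and each of its members is an average of differences of indicators of two intervals of leaves. Hence (16) gives $|y_v(\nu)|\le48\|x\|/\delta$.

Fix $\lambda$ and write $y_l=y_{\lambda|l}(\nu)$. The coefficients of $h$ have sum zero on the interval attached to each node. Merge all the coefficients on the intervals of nodes off the branch $\lambda$. On the interval of $\lambda|l-1$, merge separately the coefficients before the shifted index $j(\lambda_l)$ and the remaining ones. By (F5), this gives $N((a_ly_l)_l)\le4|h|$.

The definition of $m$ now yields $\sum w_l|y_l|^\sigma\le(32\|x\|)^\sigma$. Consequently,
$$\sum_lw_ly_l^2\le(48\|x\|/\delta)^{2-\sigma}(32\|x\|)^\sigma\le2^{11}\|x\|^2.$$
In both cases Lemma 14 completes the construction. ∎

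For $1<r<\infty$, the norm of $L_r$ is smooth of power type $\min(r,2)$ and convex of power type $\max(r,2)$. These exponents cannot be improved by renorming. Theorems 5 and 13 thus give the following.

COROLLARY 15. *Let $X$ be an infinite-dimensional $L_r$ space, $1\le r\le\infty$. For $1<p<2$, each of the assertions* (b), (c) *of Theorem 5 holds if and only if $p\le r<\infty$. For $p=2$, each holds if and only if $1<r<\infty$. For $p=2$ and $1<r<2<q<\infty$, both fail in $\ell_r\oplus\ell_q$, although they hold in each summand.*
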